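\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\surp}{surp}
\newtheorem{open}{Open Problem}

\begin{document}

\title{Bayesian Withholding-Proof Targets for Kidney Exchange with Unbounded Cycles: For Independent Pools the Loss in Stability Is Exactly the Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Withholding-Proof Targets for Kidney Exchange}
\institute{}
\maketitle

\begin{abstract}
A credit-based international kidney exchange programme gives every country a target number of transplants. No coalition should be able to beat its targets by leaving, and no country should gain by withholding patient-donor pairs. These two demands are incompatible. We determine how much stability has to be given up when cycle length is unbounded and targets are treated as transferable utility, that is, in partitioned permutation games. The answer depends on the width~$c$, the largest number of pairs that a country can have.
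If the countries draw their pools independently from known distributions, then there is a rule under which full registration is a Bayes-Nash equilibrium and every coalition always receives at least a $1/c$ fraction of its surplus. The fraction $1/c$ is best possible for every~$c$.
Without any distributional assumption, we give a polynomial-time rule under which full registration is a dominant strategy and the fraction is $1/(2^{c-1}+1)$. For $n$ countries and $c=n^{o(1)}$, a second dominant-strategy rule guarantees $n^{-o(1)}$. In comparison, the Shapley value may give a coalition only an $O(1/\sqrt n)$ fraction already for $c=1$.
\end{abstract}

\section{Introduction}\label{s-intro}

We study the conflict between stability and incentives in {\it partitioned permutation games}. Benedek, Bir\'o, Cs\'aji, Johnson, Paulusma and Ye~\cite{BBCJPY} introduced these games to model international kidney exchange with unbounded cycle length. We begin with this application.

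\medskip
\noindent
{\bf International Kidney Exchange.}
A pool of patient-donor pairs is described by a loopless directed graph $G=(V,A)$, the {\it compatibility graph}. An arc $(u,w)$ means that the donor of~$u$ can give a kidney to the patient of~$w$. Transplants are carried out along a {\it cycle packing}, which is a set of vertex-disjoint directed cycles of any length. For $U\subseteq V$, let $\nu(U)$ be the largest number of vertices covered by a cycle packing of $G[U]$. The function $\nu$ is {\it superadditive}: $\nu(U)+\nu(U')\leq \nu(U\cup U')$ whenever $U$ and $U'$ are disjoint.

In an international programme, $V$ is partitioned into the pools $V_1,\ldots,V_n$ of the countries in $N=\{1,\ldots,n\}$. We allow pools to be empty. In the credit system of Klimentova et al.~\cite{KVPS}, each country is given a target number of transplants in every round, and deviations from it are carried forward to later rounds.

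\medskip
\noindent
{\bf Cooperative Game Theory.}
The {\it partitioned permutation game} on $G$ is the pair $(N,v)$ with $v(S)=\nu(\bigcup_{p\in S}V_p)$ for each {\it coalition} $S\subseteq N$. Its {\it width} is $\max_p|V_p|$. If every country has exactly one pair, it is a {\it permutation game}~\cite{TPPR}. We write $v(p)$ for $v(\{p\})$, and $x(S)$ for the sum of the entries of a vector $x$ over a set~$S$. The {\it surplus} of $S$ is
$$\surp(S)=v(S)-\sum_{p\in S}v(p).$$
By superadditivity it is nonnegative and does not decrease when $S$ grows.

The targets form an {\it allocation}, which is a vector $x\in\R^N$ with $x(N)=v(N)$. For $\alpha\geq 1$, we call an allocation $x$ {\it $\alpha$-stable} if
$$x(S)\;\geq\;\sum_{p\in S}v(p)+\frac{\surp(S)}{\alpha}\qquad\mbox{for all }S\subseteq N.$$
The $1$-stable allocations form the {\it core}, which is nonempty for every partitioned permutation game~\cite{BBCJPY}. An $\alpha$-stable allocation is individually rational, meaning that $x_p\geq v(p)$ for all~$p$. It also satisfies $x(S)\geq v(S)/\alpha$ for all~$S$.

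\medskip
\noindent
{\bf The Model.}
Fix $n$ and $c$. An {\it instance} is a compatibility graph with a partition into $n$ pools of size at most~$c$. A {\it rule} $\varphi$ assigns an allocation to every instance, possibly at random, and $\varphi_p(G)$ denotes the expected share of country~$p$. A rule is $\alpha$-stable if every allocation that it can return is $\alpha$-stable.

A country $p$ may withhold a set $W\subseteq V_p$ and arrange $\nu(W)$ transplants on its own. The programme then sees only $G-W$. We take the utility of $p$ to be $\varphi_p(G-W)+\nu(W)$. So we assume, as the use of a transferable utility game presupposes, that credits let a country realize its target. A rule is {\it withholding-proof} if
$$\varphi_p(G-W)+\nu(W)\leq\varphi_p(G)$$
for all $G$, $p$ and $W\subseteq V_p$. Full registration is then a dominant strategy.

A country usually has to decide what to register without seeing the other pools. An {\it environment of width $c$} consists of a finite directed graph $D$, a partition $(U_1,\ldots,U_n)$ of its vertices, and for each $p$ a distribution $\mu_p$ on the subsets of $U_p$ of size at most~$c$. The pools $V_p\sim\mu_p$ are drawn {\it independently}, and $G=D[V_1\cup\cdots\cup V_n]$. The graph~$D$ and the distributions are otherwise arbitrary.

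Let $\mathcal T_p$ consist of all subsets of the sets in the support of~$\mu_p$. We write $(B,V_{-p})$ for the instance in which $p$ registers $B$ and every $q\neq p$ registers~$V_q$. A rule is {\it Bayesian withholding-proof} in the environment if
$$\E\,\varphi_p(R,V_{-p})+\nu(B\setminus R)\leq \E\,\varphi_p(B,V_{-p})$$
for all $p$ and all $R\subseteq B\in\mathcal T_p$, where the expectation is over the other pools. Full registration is then a Bayes-Nash equilibrium. A withholding-proof rule is Bayesian withholding-proof in every environment.

The next two examples show that core allocations and the Shapley value each fail one of the two demands.

\medskip
\noindent
{\it Example 1.}
Let countries $1,2$ each have one ``left'' pair and countries $3,4$ each have one ``right'' pair. Every left pair forms a $2$-cycle with every right pair. As $v(N)=4$, some country receives at least~$1$, say country~$1$. Now give country~$1$ a second left pair. Then $v(\{1,3,4\})=v(N)=4$ and $v(\{2,3\})=v(\{2,4\})=2$, so the only core allocation is $(0,0,2,2)$. Hence no rule that selects from the core, such as the nucleolus, is withholding-proof for width~$2$. \qed

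\medskip
\noindent
{\it Example 2.}
The Shapley value of $p$ is its expected marginal contribution when the countries arrive in random order. Withholding $W$ lowers every marginal contribution of $p$ by at least $\nu(W)$, so this rule is withholding-proof.

Now let $a\geq2$. Take a cycle through a vertex $o$ and a set $X$ of $a^2$ further vertices. Add a second route from $o$ back to $o$ through $a^2$ new layers, with all arcs from each layer to the next. The first $a$ layers are single vertices and form a set~$Y$. The other layers have two vertices each. Every vertex is a country, so $n\leq 3a^2$. All cycles contain $o$ and have length $a^2+1$. Hence the whole value goes to the vertex whose arrival first completes a cycle.

This vertex is $o$ only if $o$ comes after all of $X$ or after all of~$Y$. It lies in $X$ only if the last vertex of $X\cup Y$ is in~$Y$, or both vertices of some layer come after all of~$X$. These events have total probability at most
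$$\frac1{a^2+1}+\frac1{a+1}+\frac1{a+1}+\frac2{a^2}\leq\frac4a.$$
So $X\cup\{o\}$ receives an $O(1/\sqrt n)$ fraction of its value, although $c=1$. \qed

\subsection*{Related Work}

Young~\cite{Young} proved that no coalitionally monotone solution concept always selects from the core. Housman and Clark~\cite{HC} showed that four players suffice for this, and Example~1 is of the same kind. Postlewaite~\cite{Post} proved related impossibilities for withholding endowments in exchange economies. Benedek et al.~\cite{BBCJPY} compared seven solution concepts by simulation, following a similar study for $2$-cycles~\cite{BBPY}. They cite Young's theorem as a reason why policy makers must choose between core membership and monotonicity. Multiplicative relaxations of the core are standard; see, for example,~\cite{Bach}. Immorlica, Mahdian and Mirrokni~\cite{IMM} quantified the loss caused by a different requirement, cross-monotonicity, under which nobody may lose when another player joins.

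Withholding has mostly been studied for mechanisms that select the exchanges themselves, without transfers. Ashlagi and Roth~\cite{AR} and Toulis and Parkes~\cite{TP} obtained positive results for random graphs based on blood types, and Ashlagi et al.~\cite{AFKP} gave a strategyproof approximation for $2$-cycles. Credits as a remedy for withholding were proposed by Hajaj et al.~\cite{HDHSS} and analysed by Agarwal et al.~\cite{AAAFK}. Colley et al.~\cite{CMPZ} considered the misreporting of country-specific parameters. Coalitional stability without transfers, and without withholding, is treated in~\cite{CKM,CN}.

\subsection*{Our Results}

Our main result is that, for independent pools, the optimal stability factor equals the width. The upper bound does not depend on the number of countries, on the graph or on the lengths of its cycles.

\begin{theorem}\label{t-bayes}
Every environment of width $c$ has a $c$-stable rule that is Bayesian withholding-proof. Moreover, let $D$, the families $\mathcal T_p$, samples from the distributions $\mu_p$ and $\varepsilon>0$ be given. Then a $c$-stable rule under which withholding gains at most $\varepsilon$ in expectation can be run in time polynomial in $n$, $c$, $\sum_p|\mathcal T_p|$ and~$1/\varepsilon$.
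\end{theorem}

\begin{theorem}\label{t-lower}
For every $c\geq2$ and $1\leq\alpha<c$, there is an environment of width~$c$ in which no Bayesian withholding-proof rule is $\alpha$-stable.
\end{theorem}

\noindent
Next we drop all distributional assumptions. The stability factor then still depends on the width only. We do not determine it exactly: Theorem~\ref{t-lower} gives the lower bound~$c$, and we prove the following upper bounds.

\begin{theorem}\label{t-expost}
For $n\geq2$ countries and width at most $c$, there exist
\begin{itemize}
\item[(i)] a deterministic polynomial-time rule that is withholding-proof and $(2^{c-1}+1)$-stable, and
\item[(ii)] a rule that is withholding-proof and $(c+2)^2\exp\big(2\sqrt{\ln n\cdot\ln(c+1)}\big)$-stable.
\end{itemize}
\end{theorem}

\noindent
If every country has a single pair, then it can still hide compatibilities, for instance by not registering an additional donor. Our last result shows that in this case nothing has to be given up.

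\begin{theorem}\label{t-one}
For permutation games there is a polynomial-time rule that selects a core allocation and under which adding an arc to the graph never lowers the share of either of its ends.
\end{theorem}

\noindent
Table~\ref{tab} summarizes the picture.

The first three theorems and their proofs fit together as follows. Our rules pay each country the dual prices of its pairs, as in Owen's construction~\cite{Owen}, but in a linear program where countries have different weights. The key lemma says that withholding $r$ pairs cannot help a country if it also raises the country's weight by a factor of more than $r+1$. Raising the weight for every withheld pair leads to Theorem~\ref{t-expost}(i). For Theorem~\ref{t-bayes} we show that two weights, with ratio just above~$c$, suffice if they are assigned to the possible reports by a suitable lottery.

We borrow several techniques. The key lemma uses the level-set exchange of discrete convex analysis~\cite{Murota} and is related to the ripple theorem of Granot and Veinott~\cite{GV}. Multipliers of incentive constraints are read as flows, as in~\cite{CDW}. The algorithm in Theorem~\ref{t-bayes} is Blackwell's procedure~\cite{Blackwell} in the form used by Hart and Mas-Colell~\cite{HM}. The lower bound averages over a random instance, in the spirit of~\cite{IMM}. In Theorem~\ref{t-expost} we balance the budget with one residual claimant, as Faltings~\cite{Faltings} did.

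\begin{table}[t]
\centering
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
rule & withholding-proof & stability factor\\
\midrule
any core selection & no, for $c\geq2$ and $n\geq 4$ & $1$\\
Shapley value & yes & $\Omega(\sqrt n)$ even for $c=1$\\
Theorem~\ref{t-bayes} & Bayesian, independent pools & $c$ (optimal)\\
Theorem~\ref{t-expost}(i) & yes & $2^{c-1}+1$\\
Theorem~\ref{t-expost}(ii) & yes & $n^{o(1)}$ if $c=n^{o(1)}$\\
\bottomrule
\end{tabular}
\smallskip
\caption{Worst-case guarantees for partitioned permutation games with $n$ countries and width at most~$c$.}\label{tab}
\end{table}

\section{The Proofs of Our Results}\label{s-proofs}

We first introduce the prices. Give every vertex $u$ two {\it ports} $u^-$ and $u^+$. A {\it potential} of $G$ is a real function $h$ on the ports such that
$$h(w^-)-h(u^+)\geq1\qquad\mbox{for every arc }(u,w).$$
The {\it price} of $u$ is $\pi_u=\pi_u(h)=\max\{0,\,h(u^-)-h(u^+)\}$. The {\it net price} of country $p$ is $\hat\pi_p=\pi(V_p)-v(p)$. Given positive rational {\it weights} $\theta=(\theta_p)_{p\in N}$, a potential is {\it $\theta$-optimal} if it minimizes $\sum_p\theta_p\pi(V_p)$.

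\begin{lemma}\label{l-prices}
The following hold for every instance and all weights $\theta$.
\begin{itemize}
\item[(a)] Every potential satisfies $\pi(U)\geq\nu(U)$ for all $U\subseteq V$. In particular, $\hat\pi(S)\geq\surp(S)\geq0$ for all $S\subseteq N$.
\item[(b)] An integral $\theta$-optimal potential exists and can be found in polynomial time. If all weights are equal, then it has $\pi(V)=v(N)$.
\item[(c)] If the weights of the nonempty countries differ by a factor of at most $\rho$, then every $\theta$-optimal potential has $\hat\pi(N)\leq\rho\cdot\surp(N)$.
\end{itemize}
\end{lemma}

\begin{proof}
Adding the arc inequalities along a cycle $C$ gives
$\sum_{u\in C}(h(u^-)-h(u^+))\geq|C|$. As prices are nonnegative, (a) follows.

For (b), consider the network with an arc $u^-u^+$ of capacity $\theta_p$ and profit~$0$ for each $u\in V_p$, and an uncapacitated arc $u^+w^-$ of profit~$1$ for each $(u,w)\in A$. Minimizing $\sum_p\theta_p\pi(V_p)$ is the linear programming dual of finding a circulation of maximum profit. The constraint matrix is totally unimodular and the profits are integers. So an integral optimal dual solution exists and can be found in polynomial time~\cite{Schrijver}. For unit capacities there is also an integral optimal circulation. It corresponds to a cycle packing, so the optimum is $v(N)$.

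For (c), let $\pi^*$ be optimal prices for equal weights. Then $\hat\pi^*\geq0$ and $\hat\pi^*(N)=\surp(N)$. Optimality gives $\sum_p\theta_p\hat\pi_p\leq\sum_p\theta_p\hat\pi^*_p$. All terms are nonnegative and empty countries contribute~$0$, so (c) follows. \qed
\end{proof}

\noindent
For each instance and each $\theta$ we fix the integral $\theta$-optimal potential found in Lemma~\ref{l-prices}(b), and we call its prices the {\it $\theta$-prices}. The next lemma is our main tool.

\begin{lemma}\label{l-exchange}
Let $\pi$ be the $\theta$-prices of $G$, and let $p\in N$.
\begin{itemize}
\item[(a)] Let $W\subseteq V_p$ and $R=V_p\setminus W$. Let $\pi'$ be the $\theta'$-prices of $G-W$, where $\theta'_q=\theta_q$ for all $q\neq p$. If $R=\emptyset$ or $\theta'_p>(|W|+1)\theta_p$, then
$$\pi'(R)+\nu(W)\leq\pi(V_p).$$
\item[(b)] If all countries other than $p$ have the same weight, and this weight exceeds $|V_p|\,\theta_p$, then $\pi(V\setminus V_p)=v(N\setminus\{p\})$.
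\end{itemize}
\end{lemma}

\begin{proof}
We treat both parts together. In (b), we put $W=V_p$, $R=\emptyset$ and $\theta'=\theta$. Let $h$ and $h'$ be the potentials that give $\pi$ and~$\pi'$. Extend $h'$ to a potential of $G$ by setting $h'(u^-)=K$ and $h'(u^+)=-K$ for $u\in W$, where $K$ is a large integer.

Let $\delta=h'-h$. For an integer $k$, let $\chi_k$ be the indicator function of the ports on which $\delta\geq k$. For any two ports $y$ and $z$, the number $\chi_k(y)-\chi_k(z)$ is nonzero for exactly $|\delta(y)-\delta(z)|$ values of~$k$, and it then equals the sign of $\delta(y)-\delta(z)$. So under both $h+\chi_k$ and $h'-\chi_k$, the difference between $y$ and $z$ lies between its values under $h$ and under~$h'$. Hence $h+\chi_k$ and $h'-\chi_k$ are potentials of~$G$. Define
$$e_k(u)=\pi_u(h+\chi_k)-\pi_u(h)\qquad\mbox{and}\qquad e'_k(u)=\pi_u(h')-\pi_u(h'-\chi_k).$$
Both numbers lie in $\{-1,0,1\}$. We claim that
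\begin{equation}\label{e-convex}
e_k(u)\leq e'_k(u)\qquad\mbox{and}\qquad\sum_ke_k(u)\;\leq\;\pi_u(h')-\pi_u(h)\;\leq\;\sum_ke'_k(u).
\end{equation}
To see this, write $\delta(u^-)-\delta(u^+)=\sigma m$ with $\sigma\in\{-1,1\}$ and $m\geq0$. If $m=0$, all terms vanish. Otherwise let $a_i=\max\{0,\,h(u^-)-h(u^+)+\sigma i\}$. The sequence $a_0,\ldots,a_m$ is convex and runs from $\pi_u(h)$ to $\pi_u(h')$. For $m$ values of $k$ we have $e_k(u)=a_1-a_0$ and $e'_k(u)=a_m-a_{m-1}$, and for all other $k$ both are~$0$. This proves~\eqref{e-convex}.

Since $h$ is $\theta$-optimal for $G$ and $h'$ is $\theta'$-optimal for $G-W$, we have for every~$k$,
\begin{align}
\sum_{q\neq p}\theta_q\,e_k(V_q)+\theta_p\big(e_k(R)+e_k(W)\big)&\geq0,\label{e-opt1}\\
\sum_{q\neq p}\theta_q\,e'_k(V_q)+\theta'_p\,e'_k(R)&\leq0.\label{e-opt2}
\end{align}

\noindent
(a) As $\nu(W)\leq\pi(W)$, it suffices to show that $\pi'(R)\leq\pi(R)$. We may assume that $R\neq\emptyset$. From \eqref{e-convex}--\eqref{e-opt2} we get $\theta'_p\,e'_k(R)\leq\theta_p(e'_k(R)+|W|)$. Therefore
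$$e'_k(R)\leq\frac{\theta_p|W|}{\theta'_p-\theta_p}<1.$$
Since $e'_k(R)$ is an integer, it is at most~$0$. Summing over $k$ and using~\eqref{e-convex} gives $\pi'(R)\leq\pi(R)$.

\smallskip
\noindent
(b) By~\eqref{e-opt1} and the assumption on the weights, the integer $e_k(V\setminus V_p)$ is greater than $-1$, so it is nonnegative. Summing over $k$ and using~\eqref{e-convex} and Lemma~\ref{l-prices}(b) gives $\pi(V\setminus V_p)\leq\pi'(V\setminus V_p)=v(N\setminus\{p\})$. The reverse inequality is Lemma~\ref{l-prices}(a). \qed
\end{proof}

\noindent
We now define the allocations used in Theorem~\ref{t-bayes}. Let $F\subseteq N$ be a set of {\it favoured} countries, and let $M=cn+1$. Give weight $M$ to the countries in $F$ and weight $cM+1$ to the others, and let $\pi$ be the resulting prices of~$G$. As $\surp(N)\leq cn<M$, Lemma~\ref{l-prices}(c) gives $\hat\pi(N)<c\cdot\surp(N)+1$. Both sides are integers, so the {\it remainder}
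$$\Delta=\surp(N)-\hat\pi(N)/c$$
is nonnegative. We set
$$x^F_p(G)=\begin{cases}
\pi(V_p)&\mbox{if }F=\emptyset,\\
v(p)+\hat\pi_p/c&\mbox{if }F\neq\emptyset\mbox{ and }p\notin F,\\
v(p)+\hat\pi_p/c+\Delta/|F|&\mbox{if }p\in F.
\end{cases}$$
By Lemma~\ref{l-prices}(a) and (b), $x^F(G)$ is a $c$-stable allocation.

\begin{lemma}\label{l-favour}
If $p\notin F$ and $W\subseteq V_p$, then $x^F_p(G-W)+\nu(W)\leq x^{F\cup\{p\}}_p(G)$.
\end{lemma}

\begin{proof}
Let $R=V_p\setminus W$. Let $\pi'$ and $\pi$ be the prices used on the left and on the right, respectively, and let $v$ be the game on~$G$.

First suppose that $F\neq\emptyset$. If $R\neq\emptyset$, then $|W|+1\leq c$, so Lemma~\ref{l-exchange}(a) applies in every case. Together with superadditivity it gives
\begin{align*}
x^F_p(G-W)+\nu(W)&=\Big(1-\frac1c\Big)\big(\nu(R)+\nu(W)\big)+\frac1c\big(\pi'(R)+\nu(W)\big)\\
&\leq\Big(1-\frac1c\Big)v(p)+\frac1c\,\pi(V_p)\;\leq\; x^{F\cup\{p\}}_p(G).
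\end{align*}

Now suppose that $F=\emptyset$. By Lemma~\ref{l-prices}(a) and (b),
$$\pi'(R)+\nu(W)=\nu(V\setminus W)-\pi'(V\setminus V_p)+\nu(W)\leq v(N)-v(N\setminus\{p\}).$$
In $x^{\{p\}}(G)$, every $q\neq p$ receives at most $\pi(V_q)$. By Lemma~\ref{l-exchange}(b), these prices add up to $v(N\setminus\{p\})$. So $p$ receives at least $v(N)-v(N\setminus\{p\})$. \qed
\end{proof}

\medskip
\noindent
{\bf Theorem~\ref{t-bayes} (restated).}
{\it Every environment of width $c$ has a $c$-stable rule that is Bayesian withholding-proof. Moreover, let $D$, the families $\mathcal T_p$, samples from the distributions $\mu_p$ and $\varepsilon>0$ be given. Then a $c$-stable rule under which withholding gains at most $\varepsilon$ in expectation can be run in time polynomial in $n$, $c$, $\sum_p|\mathcal T_p|$ and~$1/\varepsilon$.}

\begin{proof}
A {\it table} is a tuple $L=(L_1,\ldots,L_n)$ with $L_p\subseteq\mathcal T_p$. It defines a $c$-stable rule $x^L$, which returns $x^F$ for the set $F$ of countries $p$ whose registered pool lies in~$L_p$. We will choose the table at random, independently of the pools.

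Let $I$ be the set of triples $(p,R,B)$ with $R\subsetneq B\in\mathcal T_p$. We may assume that $I\neq\emptyset$. For $i=(p,R,B)\in I$ and a profile $\mathbf V=(V_1,\ldots,V_n)$ of pools, the gain from withholding is
$$g_i(L,\mathbf V)=x^L_p(R,V_{-p})+\nu(B\setminus R)-x^L_p(B,V_{-p}).$$

\noindent
{\it Claim. For every $w\in\R^I_{\geq0}$ there is a table $L(w)$ such that $\sum_iw_i\,g_i(L(w),\mathbf V)\leq0$ for all profiles~$\mathbf V$.}

\smallskip
\noindent
For each $p$, regard $w_{(p,R,B)}$ as a flow from $R$ to $B$ in an acyclic network with node set $\mathcal T_p$. Let $L_p$ consist of the nodes whose inflow exceeds their outflow, and let $L(w)=(L_1,\ldots,L_n)$. The flow of $p$ is a nonnegative combination of paths $B_0\subsetneq\cdots\subsetneq B_m$ with $B_0\notin L_p$ and $B_m\in L_p$. Along such a path the gains telescope. By superadditivity their sum is at most
$$x^{L(w)}_p(B_0,V_{-p})+\nu(B_m\setminus B_0)-x^{L(w)}_p(B_m,V_{-p}).$$
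Whether a country $q\neq p$ is favoured depends on $V_q$ only. Country $p$ is favoured with $B_m$ but not with~$B_0$. So this expression is at most $0$ by Lemma~\ref{l-favour}. Summing over all paths and all countries proves the claim.

\smallskip
Now consider the finite zero-sum game in which one player picks a table~$L$, the other picks $i\in I$, and the first pays $\E\, g_i(L,\mathbf V)$ to the second. By the claim, every mixed strategy of the second player has a reply that pays at most~$0$. By the minimax theorem there is a distribution on tables under which $\E\,g_i(L,\mathbf V)\leq0$ for all $i\in I$. Drawing $L$ from this distribution and applying $x^L$ is the required rule.

For the algorithm, let $T=\lceil|I|(cn/\varepsilon)^2\rceil$ and $s^0=0\in\R^I$. We write $s_+$ for the coordinatewise positive part of a vector~$s$. For $t=1,\ldots,T$, put $L^t=L(s^{t-1}_+)$, draw a fresh profile $\mathbf V^t$, and set
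$$g^t=g(L^t,\mathbf V^t)\qquad\mbox{and}\qquad s^t=s^{t-1}+g^t.$$
Finally, pick $t$ uniformly at random and apply $x^{L^t}$ to the registered pools. This takes polynomial time, as $|I|\leq\sum_p|\mathcal T_p|^2$.

Each coordinate of $g^t$ has absolute value at most~$cn$, and $\langle s^{t-1}_+,g^t\rangle\leq0$ by the claim. Hence
$$\|s^t_+\|_2^2\leq\|s^{t-1}_++g^t\|_2^2\leq\|s^{t-1}_+\|_2^2+|I|(cn)^2.$$
So every coordinate of $s^T/T$ is at most $cn\sqrt{|I|/T}\leq\varepsilon$. Since $\mathbf V^t$ is independent of $L^t$, the expected gain from deviation $i$ under our rule equals $\E\,s^T_i/T\leq\varepsilon$. \qed
\end{proof}

\medskip
\noindent
{\bf Theorem~\ref{t-lower} (restated).}
{\it For every $c\geq2$ and $1\leq\alpha<c$, there is an environment of width~$c$ in which no Bayesian withholding-proof rule is $\alpha$-stable.}

\begin{proof}
Choose an integer $k\geq c$ and a number $\varepsilon\in(0,\frac12)$ such that
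\begin{equation}\label{e-par}
4\varepsilon ck+\frac{k}{k-c+1}<\frac c\alpha.
\end{equation}
Then choose $m\geq2$ with $(1-\varepsilon^k)^m\leq\frac12$. We construct the environment as follows.
\begin{itemize}
\item[--] There are $m$ layers, arranged cyclically, each with $k$ countries.
\item[--] Each set $U_p$ consists of $c$ vertices, which lie in the layer of~$p$.
\item[--] The graph $D$ has all arcs from each layer to the next, and no other arcs.
\item[--] With probability $\varepsilon$, country $p$ is {\it small}, and $V_p$ consists of one fixed vertex of~$U_p$. Otherwise $p$ is {\it full}, and $V_p=U_p$.
\end{itemize}
Every cycle meets all layers equally often. So $v(S)$ is $m$ times the least number of vertices that $S$ has in a layer.

Suppose that $\varphi$ is $\alpha$-stable and Bayesian withholding-proof. Its shares are nonnegative, and $\E[\varphi_p\mid p\mbox{ small}]\leq\E[\varphi_p\mid p\mbox{ full}]$ for every~$p$. Consequently,
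$$\E\sum_{p\text{ small}}\varphi_p\;\leq\;\frac{\varepsilon}{1-\varepsilon}\,\E\sum_{p\text{ full}}\varphi_p\;\leq\;2\varepsilon ckm.$$
With probability at least $\frac12$, some layer has only small countries. Hence there is an instance $G$ with such a layer in which the small countries together receive at most $4\varepsilon ckm$. In this instance $v(N)=km$.

Let $S$ consist of all small countries and, for each layer with fewer than $c$ small countries, one uniformly random full country of that layer. Then $S$ has at least $c$ vertices in every layer, so $v(S)\geq cm$. Each full country lies in $S$ with probability at most $1/(k-c+1)$. So for some choice of $S$,
$$\sum_{p\in S}\varphi_p(G)\leq4\varepsilon ckm+\frac{km}{k-c+1}<\frac{cm}\alpha\leq\frac{v(S)}\alpha,$$
where we used~\eqref{e-par}. This contradicts $\alpha$-stability. \qed
\end{proof}

\noindent
Before proving Theorem~\ref{t-expost}, we show how to turn prices that cost too much into an allocation.

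\begin{lemma}\label{l-sink}
Let $\beta\geq1$. Suppose that every instance $G$ is given a vector $z(G)\in\R^N$ such that
\begin{itemize}
\item[(a)] $\sum_{p\in S}z_p(G)\geq v(S)$ for all $S\subseteq N$,
\item[(b)] $\sum_{p\in N}(z_p(G)-v(p))\leq\beta\cdot\surp(N)$, and
\item[(c)] $z_p(G-W)+\nu(W)\leq z_p(G)$ for all $p$ and $W\subseteq V_p$.
\end{itemize}
Then there is a withholding-proof $(\beta+1)$-stable rule that evaluates $z$ once and otherwise runs in polynomial time.
\end{lemma}

\begin{proof}
For $p\neq n$, let
$$x_p=v(p)+\frac{z_p(G-V_n)-v(p)}{\beta+1},$$
and give country $n$ the rest of $v(N)$. By (a), the stability condition holds for every coalition that does not contain~$n$. By (a) and (b),
$$x_n-v(n)\geq\surp(N)-\frac{\beta}{\beta+1}\surp(N\setminus\{n\})\geq\frac{\surp(N)}{\beta+1}.$$
As $x_p\geq v(p)$ for all $p$, the condition also holds for every coalition that contains~$n$.

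For $p\neq n$, the share $x_p$ is a fixed convex combination of $v(p)$ and $z_p(G-V_n)$. Both drop by at least $\nu(W)$ when $p$ withholds~$W$. When country $n$ withholds $W$, the other shares do not change and $v(N)$ drops by at least $\nu(W)$. \qed
\end{proof}

\medskip
\noindent
{\bf Theorem~\ref{t-expost} (restated).}
{\it For $n\geq2$ countries and width at most $c$, there exist
\begin{itemize}
\item[(i)] a deterministic polynomial-time rule that is withholding-proof and $(2^{c-1}+1)$-stable, and
\item[(ii)] a rule that is withholding-proof and $(c+2)^2\exp\big(2\sqrt{\ln n\cdot\ln(c+1)}\big)$-stable.
\end{itemize}}

\begin{proof}
In each part we verify conditions (a)--(c) of Lemma~\ref{l-sink}.

\smallskip
\noindent
(i) Let $K=2^ccn+1$. Give a country with $s$ registered pairs the weight $\vartheta(s)=K2^{c-s}-1$, and let $z_p=\pi(V_p)$ for the resulting prices. Condition (a) holds by Lemma~\ref{l-prices}(a). For $1\leq r\leq s$ we have
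$$\vartheta(s-r)>2^r\vartheta(s)\geq(r+1)\vartheta(s),$$
so (c) holds by Lemma~\ref{l-exchange}(a). By Lemma~\ref{l-prices}(c),
$$\hat\pi(N)\leq\Big(2^{c-1}+\frac{2^{c-1}-1}{K-1}\Big)\surp(N)<2^{c-1}\surp(N)+1.$$
By integrality, (b) holds with $\beta=2^{c-1}$.

\smallskip
\noindent
(ii) Let $T=\big\lceil\sqrt{\ln n/\ln(c+1)}\,\big\rceil$ and $\Lambda=n^{1/T}$. Give each country $p$ an independent random {\it level} $t_p\in\{0,\ldots,T\}$, where level $t$ has probability $\gamma_t$ proportional to $\Lambda^{-t}$. Note that $\gamma_T\leq1/n$. A country at level $t$ has weight $(c+1)^{-t}$. For the resulting prices $\pi$ of $G$, define
$$y_p(G)=\E\,\pi(V_p)\qquad\mbox{and}\qquad z_p(G)=\max_{W\subseteq V_p}\big(y_p(G-W)+\nu(W)\big).$$
Condition (a) holds since $z\geq y$, and (c) holds by superadditivity.

For $0\leq t\leq T+1$, let $\hat y_{p,t}$ be the expected net price of $p$ in $G$ when $p$ has weight $(c+1)^{-t}$ and the other levels are random. Lemma~\ref{l-exchange}(a) applies to $G-W$ with $p$ at level $t$ and $G$ with $p$ at level $t+1$, for any fixed levels of the other countries. This holds for every $W$, so
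$$z_p(G)-v(p)\;\leq\;\sum_{t=0}^T\gamma_t\,\hat y_{p,t+1}\;\leq\;\Lambda\big(y_p(G)-v(p)\big)+\frac1n\,\hat y_{p,T+1}.$$
Lemma~\ref{l-prices}(c) gives
$$\sum_p\big(y_p(G)-v(p)\big)\leq(c+1)^T\surp(N)\quad\mbox{and}\quad\hat y_{p,T+1}\leq(c+1)^{T+1}\surp(N).$$
Hence (b) holds with $\beta=(\Lambda+c+1)(c+1)^T$. Put $Q=\exp\big(\sqrt{\ln n\cdot\ln(c+1)}\big)$. Then $\Lambda\leq Q$ and $(c+1)^T\leq(c+1)Q$, so $\beta+1\leq(c+2)^2Q^2$. \qed
\end{proof}

\noindent
Our last proof uses the minimal prices of an assignment problem. Their description as marginal values is due to Leonard~\cite{Leonard}, and we include the short argument.

\medskip
\noindent
{\bf Theorem~\ref{t-one} (restated).}
{\it For permutation games there is a polynomial-time rule that selects a core allocation and under which adding an arc to the graph never lowers the share of either of its ends.}

\begin{proof}
Form a bipartite graph with a patient $P_u$ and a donor $D_u$ for every $u\in V$. It has an edge $P_wD_u$ of weight~$1$ for every arc $(u,w)$, and an edge $P_uD_u$ of weight~$0$ for every~$u$. An {\it assignment} of a set of patients selects one edge at each of them. We define two numbers for each vertex $u$:
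\begin{itemize}
\item[--] $a_u$ is the maximum weight of an assignment of all patients that uses $D_u$ at most twice and every other donor at most once;
\item[--] $b_u$ is the maximum weight of an assignment of all patients except $P_u$ that uses every donor at most once.
\end{itemize}
Our rule is $x_u=a_u-b_u$, which can be computed in polynomial time.

We first show that $x$ is in the core. Let $\omega$ denote the edge weights, and let $\sigma$ be a perfect matching of maximum weight. Its weight is $v(N)$. For each edge $PD'$, draw an auxiliary arc from the donor $\sigma(P)$ to the donor $D'$, with gain $\omega(PD')-\omega(P\sigma(P))$. By the optimality of $\sigma$, no cycle has positive gain. Let $q(D')\geq0$ be the largest gain of a (possibly trivial) path ending at $D'$, and let $r(P)=\omega(P\sigma(P))-q(\sigma(P))$. Then $r(P)+q(D')\geq\omega(PD')$ on all edges, and the values of $q$ and $r$ add up to $v(N)$. It follows that
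$$a_u\leq v(N)+q(D_u)\qquad\mbox{and}\qquad b_u\leq v(N)-r(P_u).$$
Both bounds are attained, by moving patients along a best path that ends at $D_u$ or at $\sigma(P_u)$, respectively. Hence $x_u=q(D_u)+r(P_u)$, and $x(N)=v(N)$. A cycle packing of $G[S]$ extends by edges of weight~$0$ to a perfect matching between the patients and donors of~$S$. So $x(S)\geq v(S)$.

Now add an arc $(u,w)$, that is, an edge $e=P_wD_u$, and use primes for the new values. We have $b'_w=b_w$ and $a'_w\geq a_w$, so $x'_w\geq x_w$. In the same way, $x'_u\geq x_u$ if $b'_u=b_u$.

Assume that $b'_u>b_u$. Let $\mathcal A$ attain $a_u$ and let $\mathcal B$ attain $b'_u$, so $e\in\mathcal B$. Take the disjoint union of the two edge sets, and split $D_u$ into one leaf for each incident edge. The components are alternating paths and cycles. Walking from a leaf, we enter every patient by an edge of the same assignment.

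Exchange $\mathcal A$ and $\mathcal B$ along the path that starts with~$e$. Every patient has an edge of $\mathcal A$, so this path ends at a donor, with an edge of~$\mathcal A$. Both assignments therefore remain feasible, unless $\mathcal A$ now uses $D_u$ three times. In that case two further paths start at the original $\mathcal A$-edges of~$D_u$. Each of them ends at $P_u$, or with a $\mathcal B$-edge at a donor other than~$D_u$. At most one of them ends at $P_u$, and we exchange along one that does not. Then $\mathcal A$ uses $D_u$ twice and $\mathcal B$ uses it once.

In the end, $\mathcal A$ is feasible for $a'_u$, while $\mathcal B$ avoids $e$ and so is feasible for~$b_u$. The total weight has not changed. Hence $a'_u+b_u\geq a_u+b'_u$, that is, $x'_u\geq x_u$. \qed
\end{proof}

\section{Conclusions}\label{s-con}

We measured the conflict between stability and full registration in partitioned permutation games. For independent pools with known distributions, the best stability factor of a Bayesian withholding-proof rule is exactly the width~$c$. For dominant strategies the best factor lies between $c$ and $2^{c-1}+1$, so it too is bounded independently of the number of countries and of cycle length. We were not able to close this gap.

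\begin{open}
Is there a withholding-proof rule for width $c$ whose stability factor is polynomial in $c$ and independent of $n$?
\end{open}

\noindent
Our guarantees are strongest for many small participants, such as hospitals or regions. They say little about a few countries with very large pools. The environment in Theorem~\ref{t-lower} has exponentially many countries in terms of~$c$, which leaves room for much better bounds in that case.

\begin{open}
Is there a withholding-proof rule, or a Bayesian withholding-proof rule, for unbounded width whose stability factor is polylogarithmic in $n$?
\end{open}

\noindent
Finally, we treated targets as transferable. A target need not be attainable by any cycle packing, and credits can then accumulate~\cite{BBPY}. Our rules share this limitation with the solution concepts tested in~\cite{BBCJPY}. Moreover, the rules of Theorems~\ref{t-bayes} and~\ref{t-expost} may give the remainder to a country that cannot use it. It would be interesting to learn from simulations how closely a credit system can follow the targets that these rules prescribe.

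\end{document}
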